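# A short proof of the second-order optimality conditions for semilinear elliptic control problems with integral gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the second order sufficient condition of Casas, Fernández and Mateos for the distributed control of a monotone semilinear Neumann problem, with bounds on the control and finitely many integral constraints on the gradient of the state. The hypotheses are theirs, including the regularity of the constraints and the coercivity on an extended critical cone. So is the conclusion, quadratic growth in $L^2$ on an $L^\infty$ neighbourhood. The proof uses one Taylor expansion with a fixed adjoint state and one estimate of the distance to the cone. The same expansion also yields their necessary conditions.

**Keywords:** optimal control, semilinear elliptic equation, gradient constraints, quadratic growth, two-norm discrepancy.

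## 1 Introduction

This paper gives a simpler proof of the main result of Casas, Fernández and Mateos [3, Theorem 9], a second order sufficient condition for a control problem with constraints on the gradient of the state. The original proof first shows that the control-to-state map and the functionals are of class $C^2$. It then compares the Hessians of the Lagrangian at neighbouring controls, through the corresponding adjoint and linearized states. Finally it invokes an abstract theorem of Casas and Tröltzsch [4].

We use none of these steps. The adjoint state is kept fixed, so Taylor's formula is applied only to the integrands. The errors are then measured against the sum of $\|u-\bar u\|_{L^2}^2$ and the complementarity residual. On this scale every small feasible increment is a critical direction up to a negligible term, and the theorem follows directly.

Section 2 treats the state equation and Section 3 contains the expansion. Section 4 relates feasible controls to critical directions, and Section 5 gives the optimality conditions. The main result, Theorem 5, rests on Theorems 1 and 2 and Lemma 1. Lemma 2 and Theorems 3 and 4 are added to recover the necessary conditions of [3] as well.

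We now describe the problem. The set $\Omega\subset\mathbb R^N$ is open and bounded, and its boundary $\Gamma$ is of class $C^1$. We put

$$Ay=-\sum_{i,j=1}^N\partial_j(a_{ij}\partial_iy),\qquad a(y,\phi)=\sum_{i,j=1}^N\int_\Omega a_{ij}\,\partial_iy\,\partial_j\phi\,dx .$$

The coefficients $a_{ij}\in C(\bar\Omega)$ need not be symmetric, and $\sum a_{ij}\xi_i\xi_j\ge\mu|\xi|^2$ with $\mu>0$. Let $m=n_e+n_i$. The functions $f,g_0\in C^2(\mathbb R^2)$ and $g_1,\dots,g_m\in C^2(\mathbb R^N)$ satisfy, for some $r\ge1$,

$$f_y\le-\mu,\qquad |g_j'(\eta)|+|g_j''(\eta)|\le C(1+|\eta|^r)\quad(1\le j\le m).\tag{1}$$

The state $y_u$ of a control $u\in L^\infty(\Omega)$ is the variational solution of

$$Ay_u=f(y_u,u)\ \text{ in }\Omega,\qquad \partial_{\nu_A}y_u=0\ \text{ on }\Gamma.\tag{2}$$

Given $u_a\le u_b$ in $L^\infty(\Omega)$, let $U_{ad}=\{u:u_a\le u\le u_b\text{ a.e.}\}$. The problem is

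$$\textbf{(P)}\quad\begin{cases}\text{Minimize } J(u)\text{ over }u\in U_{ad},\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le m,\end{cases}$$

where

$$J(u)=\int_\Omega g_0(y_u,u)\,dx,\qquad G_j(u)=\int_\Omega g_j(\nabla y_u)\,dx .$$

Local solutions are understood in the sense of $L^\infty(\Omega)$. The norms of $L^p(\Omega)$ and $W^{1,p}(\Omega)$ are written $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$, and $W=\bigcap_{p<\infty}W^{1,p}(\Omega)\subset L^\infty(\Omega)$.

**Remark 1** *Several ideas below are borrowed. Expansions with a fixed adjoint state are classical; for elliptic problems see Bayen, Bonnans and Silva [1] and Vexler [9]. The approximation of feasible increments by linearized directions goes back to Maurer and Zowe [8], and for the present cone it is the strategy of [4]. The use of strongly active sets comes from Dontchev, Hager, Poore and Yang [6]. Brouwer's theorem replaces the implicit function theorem as in Halkin [7].*

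*Other abstract sufficient conditions are known under different hypotheses. Bonnans and Zidani [2] require a Legendre form. The short contradiction argument of Wachsmuth [10, Theorem 4.4] reaches the same range of growth constants as ours, but uses another cone and assumes differentiability in the norm of the growth estimate. Neither the Legendre property nor differentiability in $L^2$ is assumed for* **(P)**.

## 2 State equation

The only result on elliptic equations that we quote is the linear $W^{1,p}$ estimate. It is quoted in [3] too, and is needed already to define the $G_j$. We take it from Dong and Kim [5, Theorem 2.8(ii)], applied on each component of $\Omega$. Their hypotheses cover continuous nonsymmetric coefficients and $C^1$ boundaries.

**Proposition 1** *Let $2\le p<\infty$ and $c\in L^\infty(\Omega)$, with $c\ge c_0>0$. For each $b\in(W^{1,p'}(\Omega))'$, exactly one $z\in W^{1,p}(\Omega)$ satisfies*

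$$a(z,\phi)+\int_\Omega cz\phi\,dx=\langle b,\phi\rangle\qquad\forall\phi\in W^{1,p'}(\Omega),$$

*and $\|z\|_{1,p}\le C\|b\|_{(W^{1,p'})'}$ with $C$ independent of $b$. The same holds with $a(\phi,z)$ in place of $a(z,\phi)$.*

By uniqueness for $p=2$, the solution $z=(A+c)^{-1}b$ does not depend on $p$. If $b\in L^\infty(\Omega)$, then $z\in W$. Testing with $|z|^{p-2}z$ gives $c_0\|z\|_p^p\le\|b\|_p\|z\|_p^{p-1}$. Letting also $p\to\infty$, we obtain

$$c_0\|(A+c)^{-1}b\|_p\le\|b\|_p,\qquad 2\le p\le\infty.\tag{3}$$

Below, $\bar u\in L^\infty(\Omega)$ is a fixed control with state $\bar y$, and a bar over a function means evaluation at $(\bar y,\bar u)$. Constants may depend on $\bar u$. We set $s=2+2/N$.

**Theorem 1** *For each $u\in L^\infty(\Omega)$, equation (2) has a unique solution $y_u\in W$. For $h\in L^2(\Omega)$, the linearized state $z_h=(A-\bar f_y)^{-1}(\bar f_uh)$ satisfies $\|z_h\|_{1,s}\le C\|h\|_2$. If $\|h\|_\infty\le1$ and $w=y_{\bar u+h}-\bar y$, then*

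$$\|w\|_\infty+\|w\|_{1,p}\le C_p\|h\|_\infty\quad(2\le p<\infty),\qquad \|w-z_h\|_{1,s}\le C\|h\|_\infty\|h\|_2.\tag{4}$$

*Proof.* Let $M=\|f(0,u)\|_\infty/\mu$, and let $\kappa$ be an upper bound for $-f_y(t,u(x))$ when $|t|\le M$. On that interval $f(t,u(x))+\kappa t$ is Lipschitz in $t$ with constant $\kappa-\mu$, and hence bounded by $\kappa M$. By (3), the map $y\mapsto(A+\kappa)^{-1}(f(y,u)+\kappa y)$ is a contraction of the ball $\|y\|_\infty\le M$. Its fixed point lies in $W$ and solves (2).

If $y,\bar y\in W$ are solutions for $u=\bar u+h$ and $\bar u$, their difference $w$ satisfies

$$(A+c)w=f(\bar y,u)-f(\bar y,\bar u),\qquad c=-\int_0^1f_y(\bar y+\theta w,u)\,d\theta\ge\mu .$$

So (3) gives $\|w\|_p\le C\|h\|_p$ for $p=2,\infty$ when $\|h\|_\infty\le1$. The case $h=0$ is uniqueness.

The remainder $\rho=f(y,u)-\bar f-\bar f_yw-\bar f_uh$ is bounded by $C(w^2+h^2)$. Hence $\|\rho\|_p\le C\|h\|_\infty\|h\|_p$ for $p=2,\infty$. Moreover,

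$$w=z_h+(A-\bar f_y)^{-1}\rho .$$

By Proposition 1, $(A-\bar f_y)^{-1}$ is bounded from $L^\infty$ to every $W^{1,p}$. It is also bounded from $L^2$ to $W^{1,s}$, because $1/s'<1/2+1/N$ gives $W^{1,s'}\subset L^2$. All the estimates follow. □

## 3 Functionals of the control problem

Every linear combination of $J,G_1,\dots,G_m$ has the form

$$F(u)=\int_\Omega[g(y_u,u)+\gamma(\nabla y_u)]\,dx,$$

where $g,\gamma$ are of class $C^2$ and $\gamma$ has the growth in (1). Since $\gamma'(\nabla\bar y)\in L^p$ for all $p<\infty$, Proposition 1 provides a unique adjoint state $\varphi\in W$ with

$$a(\phi,\varphi)=\int_\Omega[(\bar g_y+\varphi\bar f_y)\phi+\gamma'(\nabla\bar y)\cdot\nabla\phi]\,dx\qquad\forall\phi\in H^1(\Omega).\tag{5}$$

Put $H(x,y,u)=g(y,u)+\varphi(x)f(y,u)$, and let $H''$ be its Hessian in $(y,u)$. We write $M[\xi]^2=\xi\cdot M\xi$ for a matrix $M$.

**Theorem 2** *The quadratic form*

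$$Q_F(h)=\int_\Omega\Big(\bar H''[z_h,h]^2+\gamma''(\nabla\bar y)[\nabla z_h]^2\Big)dx$$

*is continuous on $L^2(\Omega)$, and*

$$F(\bar u+h)=F(\bar u)+\int_\Omega\bar H_uh\,dx+\tfrac12Q_F(h)+o(\|h\|_2^2)\qquad\text{as }\|h\|_\infty\to0.\tag{6}$$

*Proof.* Testing (2) with $\varphi$ shows that, for every $u$,

$$F(u)=\int_\Omega[H(x,y_u,u)+\gamma(\nabla y_u)]\,dx-a(y_u,\varphi).$$

Let $w=y_{\bar u+h}-\bar y$ and apply Taylor's formula to the integrand. The terms linear in $w$ cancel by (5), which leaves

$$F(\bar u+h)-F(\bar u)=\int_\Omega\bar H_uh\,dx+\int_0^1(1-\theta)B_\theta(w,h)\,d\theta,\tag{7}$$

where

$$B_\theta(z,v)=\int_\Omega\Big(H''(x,\bar y+\theta w,\bar u+\theta h)[z,v]^2+\gamma''(\nabla\bar y+\theta\nabla w)[\nabla z]^2\Big)dx .$$

Since $2/s+1/(N+1)=1$, Hölder's inequality shows that a form of this type is continuous on $X=W^{1,s}(\Omega)\times L^2(\Omega)$. Its norm is controlled by the $L^\infty$ norm of the first matrix and the $L^{N+1}$ norm of the second. In particular $Q_F(h)=B_0(z_h,h)$ is continuous on $L^2(\Omega)$, by Theorem 1.

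Let $\|h\|_\infty\to0$. By (4), both matrices converge in these norms to their values at $\theta=0$, uniformly in $\theta\in[0,1]$. For the first, we use that $\varphi$ is bounded and that $g'',f''$ are uniformly continuous on bounded sets. For the second, we use that $\eta\mapsto\gamma''(\eta)$ is continuous from $L^{r(N+1)}$ to $L^{N+1}$. Indeed, a convergent sequence in $L^{r(N+1)}$ has a dominated subsequence converging a.e., to which (1) and Lebesgue's theorem apply.

Thus $B_\theta\to B_0$ in norm, uniformly in $\theta$. By Theorem 1, $\|(z_h,h)\|_X=O(\|h\|_2)$ and $\|(w,h)-(z_h,h)\|_X=o(\|h\|_2)$. Therefore $B_\theta(w,h)=Q_F(h)+o(\|h\|_2^2)$ uniformly in $\theta$, and (7) becomes (6). □

As $\bar u$ is arbitrary, $F$ is differentiable on $L^\infty(\Omega)$, and hence continuous. Its derivative $F'(\bar u)h=\int_\Omega\bar H_uh\,dx$ is continuous for the $L^2$ norm.

## 4 Feasible controls and critical directions

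From now on $\bar u$ is feasible. Let

$$I_0=\{j:G_j(\bar u)=0\},\qquad\Omega_\sigma=\{x\in\Omega:u_a+\sigma\le\bar u\le u_b-\sigma\}.$$

The regularity assumption of [3] is the following: there are $\sigma>0$ and $e_j\in L^\infty(\Omega)$, $j\in I_0$, such that

$$e_j=0\ \text{ outside }\Omega_\sigma,\qquad G_i'(\bar u)e_j=\delta_{ij}\quad(i,j\in I_0).\tag{8}$$

For $\lambda\in\mathbb R^m$ we apply Section 3 to the Lagrangian $\mathcal L=J+\sum\lambda_jG_j$, that is, to $g=g_0$ and $\gamma=\sum\lambda_jg_j$. We call its adjoint state $\bar\varphi$, so that $H=g_0+\bar\varphi f$. We write $d=\bar H_u$ and $Q=Q_{\mathcal L}$. Explicitly,

$$Q(h)=\int_\Omega\Big(\bar H_{yy}z_h^2+2\bar H_{yu}z_hh+\bar H_{uu}h^2+\sum_{j=1}^m\lambda_j\nabla z_h\cdot g_j''(\nabla\bar y)\nabla z_h\Big)dx .$$

The first order conditions are

$$\lambda_j\ge0\ \ (j>n_e),\qquad\lambda_j=0\ \ (j\notin I_0),\qquad\int_\Omega d\,(u-\bar u)\,dx\ge0\quad\forall u\in U_{ad}.\tag{9}$$

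Let $K$ be the cone of all $h\in L^\infty(\Omega)$ such that

$$\begin{cases}h\ge0\text{ where }\bar u=u_a,\qquad h\le0\text{ where }\bar u=u_b,\\ G_j'(\bar u)h=0\text{ for }j\le n_e,\qquad G_j'(\bar u)h\le0\text{ for }j\in I_0 .\end{cases}$$

For $\tau\ge0$, the critical cone is

$$C^\tau_{\bar u}=\{h\in K:\ h=0\text{ where }|d|>\tau,\ \ \lambda_jG_j'(\bar u)h=0\text{ for all }j\}.$$

**Remark 2** *These are the objects of [3]. In the numbering of that paper, $\bar\varphi$ is the function (34), $Q$ is the form in (35) and (43), and the cones are (23) and (28). The factors $\lambda_j$ required by (34) are missing from the printed adjoint equation (32).*

Suppose that (9) holds. Then $d\,(u-\bar u)\ge0$ a.e. for every $u\in U_{ad}$. To see this, test (9) with the control equal to $u$ where the product is negative and to $\bar u$ elsewhere. Taking $u=u_a$ and $u=u_b$, we find that $d=0$ a.e. in $\Omega_\sigma$.

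For a feasible control $u=\bar u+h$, define the complementarity residual

$$S(u)=\int_\Omega|d\,h|\,dx+\sum_{j=1}^m|\lambda_jG_j(u)|=\int_\Omega d\,h\,dx-\sum_{j=1}^m\lambda_jG_j(u).$$

Since $\mathcal L(\bar u)=J(\bar u)$, formula (6) for $\mathcal L$ reads

$$J(u)-J(\bar u)=S(u)+\tfrac12Q(h)+o(\|h\|_2^2)\qquad\text{as }\|h\|_\infty\to0.\tag{10}$$

The same residual controls the distance from $h$ to the critical cone.

**Lemma 1** *Assume (8) and (9), and let $\tau>0$. For every feasible $u=\bar u+h$ with $\|h\|_\infty$ small enough, there is $k\in C^\tau_{\bar u}$ such that*

$$\|h-k\|_2^2\le C\|h\|_\infty\big(S(u)+\|h\|_2^2\big),\tag{11}$$

*with $C$ independent of $u$.*

*Proof.* Let $\hat h=h$ where $|d|\le\tau$, and $\hat h=0$ elsewhere. For $j\in I_0$, let $b_j=G_j(u)$ if $\lambda_j=0$, and $b_j=0$ otherwise. Define

$$k=\hat h+\sum_{j\in I_0}\big(b_j-G_j'(\bar u)\hat h\big)e_j .$$

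The $e_j$ vanish wherever $d\ne0$ or $\bar u$ touches a bound, and $G_j'(\bar u)k=b_j$ for $j\in I_0$. As $u$ is feasible, it follows that $k\in C^\tau_{\bar u}$.

We have $h^2\le\tau^{-1}\|h\|_\infty|d\,h|$ where $|d|>\tau$, so

$$\|h-\hat h\|_2^2\le\tau^{-1}\|h\|_\infty S(u).$$

The coefficient of $e_j$ is the sum of three terms, which satisfy

$$\begin{aligned}|b_j-G_j(u)|^2&\le C|G_j(u)|\,|\lambda_jG_j(u)|\le C\|h\|_\infty S(u),\\ |G_j(u)-G_j'(\bar u)h|^2&\le C\|h\|_2^4\le C\|h\|_\infty\|h\|_2^2,\\ |G_j'(\bar u)(h-\hat h)|^2&\le C\|h-\hat h\|_2^2\le C\|h\|_\infty S(u).\end{aligned}$$

Here we used (6) for $G_j$, with $G_j(\bar u)=0$. Adding these bounds gives (11). □

The next lemma goes from directions to feasible controls. It is used only for the necessary conditions.

**Lemma 2** *Assume (8) and let $h\in K$. For small $t>0$ there are functions $v_t$, bounded in $L^\infty(\Omega)$ and converging to $h$ in $L^2(\Omega)$ as $t\to0$, such that $\bar u+tv_t$ is feasible and*

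$$|v_t|\le|h|\ \text{ outside }\Omega_\sigma,\qquad G_j(\bar u+tv_t)=t\,G_j'(\bar u)h\quad(j\in I_0).\tag{12}$$

*Proof.* Let $h_t$ be the pointwise projection of $h$ onto $[(u_a-\bar u)/t,(u_b-\bar u)/t]$. Then $|h_t|\le|h|$, and the sign conditions give $h_t\to h$ a.e., hence in $L^2(\Omega)$.

For $\xi\in[-1,1]^{I_0}$ put $v_{t,\xi}=h_t+\sum\xi_ie_i$. When $t$ is small, $\bar u+tv_{t,\xi}\in U_{ad}$ for all such $\xi$. The bounds hold outside $\Omega_\sigma$ by the choice of $h_t$, and in $\Omega_\sigma$ because $t\|v_{t,\xi}\|_\infty\le\sigma$. By (6) and (8), the continuous map $\Phi_t$ with components

$$\Phi_t(\xi)_j=\xi_j+G_j'(\bar u)h-t^{-1}G_j(\bar u+tv_{t,\xi})=G_j'(\bar u)(h-h_t)+O(t)$$

tends to zero uniformly on the cube. For small $t$, Brouwer's theorem gives a fixed point $\xi_t$, and $\xi_t\to0$. The function $v_t=v_{t,\xi_t}$ satisfies (12), so the constraints with $j\in I_0$ hold. The others remain strict by continuity. □

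## 5 Optimality conditions of first and second order for (P)

### 5.1 Necessary conditions of first order

The multipliers can be read off from the functions $e_j$. This gives [3, Theorem 7].

**Theorem 3** *If $\bar u$ is a local solution of* **(P)** *satisfying (8), then (9) holds for some $\lambda\in\mathbb R^m$.*

*Proof.* Lemma 2 and (6) give $J'(\bar u)h\ge0$ for all $h\in K$. Set $\lambda_j=-J'(\bar u)e_j$ for $j\in I_0$, and $\lambda_j=0$ otherwise. If $j\in I_0$ and $j>n_e$, then $-e_j\in K$, so $\lambda_j\ge0$.

For $u\in U_{ad}$ and $v=u-\bar u$, the function $h=v-\sum_{j\in I_0}(G_j'(\bar u)v)e_j$ belongs to $K$. Hence $\int_\Omega d\,v\,dx=\mathcal L'(\bar u)v=J'(\bar u)h\ge0$. □

### 5.2 Necessary conditions of second order

For a direction in $C^0_{\bar u}$, the residual vanishes along the controls of Lemma 2. This gives [3, Theorem 8].

**Theorem 4** *Let $\bar u$ be a local solution of* **(P)** *satisfying (8), and let $\lambda$ satisfy (9). Then $Q(h)\ge0$ for all $h\in C^0_{\bar u}$.*

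*Proof.* We have $d\,h=0$ in $\Omega$ and $d=0$ in $\Omega_\sigma$, so (12) gives $S(\bar u+tv_t)=0$. By (10), $0\le\frac12t^2Q(v_t)+o(t^2)$. Divide by $t^2$ and let $t\to0$. □

### 5.3 Sufficient conditions of second order

It remains to combine (10) with Lemma 1. The last assertion of the following theorem contains [3, Theorem 9].

**Theorem 5** *Let $\bar u$ be feasible for* **(P)** *and satisfy (8), and let $\lambda$ satisfy (9). Suppose that, for some $\delta>0$ and $\tau>0$,*

$$Q(k)\ge\delta\|k\|_2^2\qquad\forall k\in C^\tau_{\bar u}.$$

*Then for each $\beta\in(0,1)$ there is $\varepsilon>0$ such that*

$$J(u)-J(\bar u)\ge\beta\Big(S(u)+\frac\delta2\|u-\bar u\|_2^2\Big)$$

*for all feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$. In particular, these controls satisfy $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2$ with $\alpha=\beta\delta/2$.*

*Proof.* Let $u=\bar u+h$ be feasible, put $E=S(u)+\frac\delta2\|h\|_2^2$, and take $k$ from Lemma 1. As $\|h\|_\infty\to0$, (11) gives $\|h-k\|_2=o(\sqrt E)$, and hence $\|h+k\|_2=O(\sqrt E)$. The quadratic form $R(v)=Q(v)-\delta\|v\|_2^2$ is continuous on $L^2(\Omega)$, so

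$$|R(h)-R(k)|\le C\|h-k\|_2\|h+k\|_2=o(E).$$

Formula (10) now yields

$$J(u)-J(\bar u)=E+\tfrac12R(h)+o(E)=E+\tfrac12R(k)+o(E).$$

Since $R(k)\ge0$, the right-hand side is at least $\beta E$ when $\|h\|_\infty$ is small enough. □
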